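# What a Pretrained Model Is Worth: The Exact Limit of Transfer Learning in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear regression task whose learner receives models pretrained on related tasks, but not their training data. Dar, LeJeune and Baraniuk analyzed a distance penalty for this problem and derived the best *linear* estimator. We determine the smallest test error of *any* estimator, up to $O(1/d)$ in dimension $d$, under a Gaussian prior and with sample sizes proportional to $d$. The result covers several sources, anisotropic Gaussian features, singular task relations, and ridge or interpolating source models. The optimal error solves one scalar equation and is attained by an explicit quadratic penalty. The proof rests on an exact identity for the score function of a ridge estimator. Two consequences are that optimal transfer strictly improves on the distance penalty in its basic isotropic setting, and that the regularization which is best for a source task is also best for transfer. For one source we remove the prior and find the asymptotically exact minimax error over a Euclidean ball.

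## 1. Introduction

A pretrained model is often released without its training data. A downstream learner then holds a small dataset and a vector of fitted source parameters. That vector is biased by regularization or overparameterization, and it is perturbed by data that the learner never sees. The usual way to use it is to penalize the distance between the new parameters and the pretrained ones.

Dar, LeJeune and Baraniuk [1] studied this intuitive design for two linear regression tasks, with a minimum-norm source model trained on isotropic features. They computed its asymptotic test error [1, Theorems 4.3 and 6.2] and showed that it can be better or worse than ridge regression. They then derived the linear minimum mean square error (LMMSE) estimator [1, Theorem 6.3], whose error they evaluated by simulation. They left minimax optimality for future work.

Later work has broadened the analysis of particular estimators. Boharon and Dar [2] treat several pretrained models with isotropic source features and correct their overparameterization bias. Shabanzadeh, Wu and Mondelli [3] give a deterministic equivalent for the distance penalty with general covariances, and show that it has the minimax exponent in certain power-law regimes. Hedges [4] shows that, under this penalty, the source regularization that is best for transfer generically differs from the one that is best for the source. Gu, Han and Duan [5] allow the source vector to be rescaled.

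These works do not identify the best error obtainable from a pretrained model. Minimax lower bounds such as [6, 7] concern rates and give the learner the source data, which can change the answer by a constant (Section 4.3). The closest technical result is that of Han and Xu [8], who approximate Lipschitz functions of a ridge or ridgeless estimator by a Gaussian sequence model. Such an approximation does not limit arbitrary learners, because two nearby random vectors can carry very different amounts of information.

In this paper we approximate the *score function* of the pretrained model instead. We find that a model trained on $N$ samples with feature covariance $\Sigma$ is worth a Gaussian observation of its true parameters with precision matrix
$$\frac{N\,\Sigma}{\text{test error of the source model}}.$$

### 1.1. Summary of the Main Results

1. **The optimal test error.** Theorem 4.1 gives the minimum error over all measurable estimators, and an estimator that attains it, both up to $O(1/d)$. In particular, it evaluates the error of the LMMSE estimator of [1] and shows that no nonlinear method improves on it by more than $O(1/d)$.

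2. **Better source models transfer better.** Source regularization affects the optimal target error only through the source test error (Corollary 4.2). The mismatch found in [4] disappears under optimal transfer.

3. **The loss of the intuitive design.** In the isotropic setting we compute the strictly positive gaps between the optimum and the tuned distance penalties of [1, 2] (Corollary 4.3).

4. **Minimax optimality.** For one source and a general task relation, Theorem 5.1 gives the minimax error over a ball and shows that linear rules attain it asymptotically.

### 1.2. Paper Organization

Section 2 defines the tasks. Section 3 analyzes the information in one pretrained model. Section 4 contains the main theorem and its consequences, and Section 5 treats the minimax problem. Section 6 concludes. The proofs are in Appendices A–C.

## 2. Problem Settings: Pretrained Source Models and a Target Task

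We write $\|x\|_M^2=x^TMx$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the nuclear norm.

### 2.1. Source Tasks: Data Model and Pretrained Solutions

There are $m\ge0$ source tasks. Task $j$ has data $v_j=Z_j\theta_j+\xi_j$, where $Z_j\in\mathbb R^{N_j\times d}$ has i.i.d. $\mathcal N(0,\Sigma_j)$ rows and $\xi_j\sim\mathcal N(0,\sigma_j^2I)$. Its pretrained model is
$$\widehat\theta_j=(Z_j^TZ_j+N_j\lambda_jI)^+Z_j^Tv_j,\qquad\lambda_j\ge0 .$$
The choice $\lambda_j=0$ gives minimum-norm least squares.

For $\lambda_j>0$, the effective regularization $\tau_j$ is the unique positive root of
$$\frac{\lambda_j}{\tau_j}+\frac1{N_j}\operatorname{Tr}\{\Sigma_j(\Sigma_j+\tau_jI)^{-1}\}=1. \tag{2.1}$$
For $\lambda_j=0$ it is the limit as $\lambda_j\downarrow0$, which is positive if $d>N_j$ and zero if $d<N_j$. As in [8], the *debiased* model is
$$\widetilde\theta_j=(I+\tau_j\Sigma_j^{-1})\widehat\theta_j .$$

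### 2.2. Target Task: Data Model and Relation to the Sources

The target data are $y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,\Sigma_x)$ rows and $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2I)$. The tasks are related by
$$\theta_j=H_j\beta+\eta_j,\qquad\eta_j\sim\mathcal N(0,\Gamma_j),$$
with deterministic $d\times d$ matrices $H_j$ and $\Gamma_j\succeq0$. The variables $\beta,X,\epsilon$ and all $\eta_j,Z_j,\xi_j$ are independent.

An *estimator* is any measurable function $\widehat\beta$ of
$$\mathcal G=(X,y,\widehat\theta_1,\dots,\widehat\theta_m).$$
It may depend on the covariances, task relations and other model parameters. The target and source test errors are
$$\mathcal E(\widehat\beta)=\sigma_\epsilon^2+\mathbb E\|\widehat\beta-\beta\|_{\Sigma_x}^2,\qquad 
\mathcal E_j=\sigma_j^2+\mathbb E\|\widehat\theta_j-\theta_j\|_{\Sigma_j}^2,$$
with expectations over all the randomness.

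**Assumption 1 (Proportional regime).** For a constant $K>1$:

- The numbers $d/n$, $d/N_j$, $\sigma_\epsilon^2$, $\sigma_j^2$ and the eigenvalues of $\Sigma_x,\Sigma_j$ lie in $[1/K,K]$.
- We have $m\le K$, $\|H_j\|\le K$, $\|\Gamma_j\|\le K/d$ and $\lambda_j\le K$.
- We have $\max\{\lambda_j,\,|1-d/N_j|\}\ge1/K$.

The last condition keeps an unregularized source away from its interpolation threshold. No matrices need commute, and $H_j$ may be singular.

**Assumption 2 (Gaussian prior).** $\beta\sim\mathcal N(\mu,B)$, with $\|\mu\|\le K$ and $0\prec B\preceq(K/d)I$.

The error formulas of [1] concern the case $m=1$, $\lambda_1=0$, $\Sigma_1=I$, $\mu=0$, with $\Gamma_1$ and $B$ multiples of $I$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $K$, and $d$ is larger than such a constant.

## 3. The Information in a Pretrained Model

In this section we consider one source, drop its index, and hold $\theta$ fixed. Put
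$$S=\frac{Z^T\xi}{\sigma^2},\qquad R=\sigma^2+\|\widehat\theta-\theta\|_\Sigma^2,\qquad\mathcal E_{\rm src}(\theta)=\mathbb ER .$$
The vector $S$ is the score of the source dataset, that is, the gradient in $\theta$ of its log-likelihood. The score of the statistic $\widehat\theta$ is $\mathbb E[S\mid\widehat\theta]$. It satisfies the following identity in every dimension.

**Lemma 3.1.** Let $\lambda>0$, $G=(ZZ^T+N\lambda I)^{-1}$, $a=Gv$ and $P_a^\perp=I-aa^T/\|a\|^2$. Then
$$\mathbb E[S\mid\widehat\theta]=\mathbb E\left[\frac{\xi^Ta}{\sigma^2\|a\|^2}\,\widehat\theta+\big((N-1)I+2Z^TP_a^\perp GZ\big)\frac{\Sigma(\widehat\theta-\theta)}{R}\ \middle|\ \widehat\theta\right]. \tag{3.1}$$

The proof is in Appendix A.1. It changes variables through the optimality conditions of the source problem, a device used for the lasso in [9].

On the right of (3.1), the unseen data enter only through one scalar and one matrix of lower order. That scalar and $R$ both concentrate, which leads to the next result.

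**Theorem 3.2.** Under Assumption 1, let $\Delta=\widetilde\theta-\theta$ and $C_\theta=C(1+\|\theta\|)^C$. Then
$$\|\mathbb E\Delta\|\le\frac{C_\theta}d,\qquad\Big\|\mathbb E\Delta\Delta^T-\frac{\mathcal E_{\rm src}(\theta)}N\Sigma^{-1}\Big\|_*\le\frac{C_\theta}d, \tag{3.2}$$
and
$$\mathbb E\Big\|\mathbb E[S\mid\widehat\theta]-\frac N{\mathcal E_{\rm src}(\theta)}\Sigma\Delta\Big\|^2\le C_\theta\,d. \tag{3.3}$$

Theorem 3.2 is proved in Appendix A.2. The leading terms in (3.2) are those of the sequence model in [8]. The new statement is (3.3). Both vectors in it have mean squared norm of order $d^2$, so the relative squared error is $O(1/d)$. Thus $\widetilde\theta$ has nearly the score of a Gaussian observation with the moments in (3.2).

The same proof recovers the familiar formula for the source error (see [10]):
$$\mathcal E_{\rm src}(\theta)=\frac{\sigma^2+\tau^2\theta^T\Sigma(\Sigma+\tau I)^{-2}\theta}{1-N^{-1}\operatorname{Tr}\{\Sigma^2(\Sigma+\tau I)^{-2}\}}+O(C_\theta/d). \tag{3.4}$$
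Averaging (3.4) over $\theta_j$ makes $\mathcal E_j$ explicit.

## 4. The MMSE Solution to Transfer Learning

### 4.1. Analysis for General Covariances and Task Relations

Define
$$J_j=\frac{N_j}{\mathcal E_j}\Sigma_j,\qquad\Omega_j=(\Gamma_j+J_j^{-1})^{-1},\qquad P=B^{-1}+\sum_{j=1}^mH_j^T\Omega_jH_j,$$
and consider the estimator
$$\widehat\beta_\star=\operatorname*{arg\,min}_{\beta'\in\mathbb R^d}\ \frac{\|y-X\beta'\|^2}{\sigma_\epsilon^2}+\|\beta'-\mu\|_{B^{-1}}^2+\sum_{j=1}^m\|H_j\beta'-\widetilde\theta_j\|_{\Omega_j}^2. \tag{4.1}$$
Compared with the intuitive design, it debiases each source, measures distance in the metric $\Omega_j$, and retains the prior.

Let $\mathcal E_\star$ be the positive solution $e$ of
$$e=\sigma_\epsilon^2+\operatorname{Tr}\Big\{\Sigma_x\Big(P+\frac ne\Sigma_x\Big)^{-1}\Big\}. \tag{4.2}$$
Equivalently, $\psi(e)=1$, where
$$\psi(e)=\frac{\sigma_\epsilon^2}e+\operatorname{Tr}\{\Sigma_x(eP+n\Sigma_x)^{-1}\}. \tag{4.3}$$
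The function $\psi$ decreases strictly from $\infty$ to $0$, so the solution exists and is unique.

**Theorem 4.1 (Main theorem).** Under Assumptions 1 and 2,
$$\mathbb E\big\|\widehat\beta_\star-\mathbb E[\beta\mid\mathcal G]\big\|^2\le\frac Cd. \tag{4.4}$$
Moreover, with the infimum taken over all estimators,
$$\mathcal E_\star-\frac Cd\ \le\ \inf_{\widehat\beta}\mathcal E(\widehat\beta)\ \le\ \mathcal E(\widehat\beta_\star)\ \le\ \mathcal E_\star+\frac Cd. \tag{4.5}$$

The proof is in Appendices B.1 and B.2.

For $\mu=0$, the estimator $\widehat\beta_\star$ is linear in $(y,\widehat\theta_1,\dots,\widehat\theta_m)$. The LMMSE error therefore lies between the two middle terms of (4.5) and equals $\mathcal E_\star+O(1/d)$. The optimality of linear estimation is not automatic here: the source designs are hidden, so $\beta$ and the pretrained models are not jointly Gaussian.

The lower bound also applies to learners who do not know $H_j$. It thus covers every surrogate task relation considered in [1, 2].

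### 4.2. Source Regularization: Better Models Transfer Better

**Corollary 4.2.** The value $\mathcal E_\star$ depends on $\lambda_j$ only through $\mathcal E_j$, and it is strictly increasing in $\mathcal E_j$ if $H_j\ne0$. Hence, under Assumptions 1 and 2, an admissible $\lambda_j$ that minimizes the source test error also minimizes the optimal target error, up to $C/d$.

Indeed, increasing $\mathcal E_j$ decreases $\Omega_j$ by a positive definite matrix. If $H_j\neq0$, this strictly increases $\psi$ and hence its root.

A provider of source models therefore needs no knowledge of the downstream task. The dependence on task alignment in [4] arises because a distance penalty cannot rescale its center, so the source regularization has to do the rescaling.

### 4.3. Optimal Transfer versus the Intuitive Design and Ridge Regression

By the *isotropic setting* we mean
$$\Sigma_x=\Sigma_j=H_j^TH_j=I,\quad\lambda_j=0,\quad\sigma_j=\sigma_\xi,\quad\Gamma_j=\frac{\sigma_\eta^2}dI,\quad\mu=0,\quad B=\frac bdI,$$
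with $d/n\to\gamma_{\rm tgt}$ and $d/N_j\to\gamma_{\rm src}\ne1$, both limits in $(0,\infty)$. Put
$$\rho=\min\{1,\gamma_{\rm src}^{-1}\},\qquad D=\sigma_\eta^2+\frac{\gamma_{\rm src}\sigma_\xi^2}{|1-\gamma_{\rm src}|},\qquad\nu=\frac{b+D}\rho-b .$$
Let $F(x)$ be the positive root of
$$e=\sigma_\epsilon^2+\Big(\frac1x+\frac1{\gamma_{\rm tgt}e}\Big)^{-1}.$$
The function $F$ is continuous and strictly increasing.

**Corollary 4.3.** In the isotropic setting the limiting test errors are as follows. Each penalty is added to $\|y-X\beta'\|^2$ with an optimally tuned coefficient.

| Method | Limiting test error |
|---|---|
| Ridge penalty $\lVert\beta'\rVert^2$ | $F(b)$ |
| Penalty $\lVert H_1\beta'-\widehat\theta_1\rVert^2$ of [1] | $F(b_{\rm TL})$, with $b_{\rm TL}=(1-\rho)b+\rho D$ |
| Debiased penalty $\sum_j\lVert\rho H_j\beta'-\widehat\theta_j\rVert^2$ of [2] | $F(\nu/m)$ |
| Optimum over all estimators | $F(b_\star)$, with $b_\star=(1/b+m/\nu)^{-1}$ |

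For $m\ge1$ the last error is strictly smaller than the other three. For $m=1$,
$$b-b_\star=\frac{\rho\,b^2}{b+D},\qquad b_{\rm TL}-b_\star=\frac{\rho\,D^2}{b+D}. \tag{4.6}$$

The proof is in Appendix B.3. The first three rows concern known estimators and are included for comparison. The intuitive design beats ridge regression exactly when $D<b$, in agreement with [1, Corollary 4.4]. Optimal transfer beats both for every $D$. With one isotropic source, (4.1) is a ridge penalty centered at a rescaled source vector, a form proposed in [5]. Theorem 4.1 shows that this form is asymptotically optimal among all estimators in that setting.

For example, take $m=b=1$, $\gamma_{\rm src}=\gamma_{\rm tgt}=2$, $\sigma_\xi^2=\sigma_\epsilon^2=1/2$ and $\sigma_\eta=0$. Ridge regression and the intuitive design both have error $(1+\sqrt2)/2\approx1.207$. The optimum is $(7+\sqrt{97})/16\approx1.053$. A learner holding the source data could pool the two samples and reach error $1$, by (4.2) with no sources and $d/n\to1$. A lower bound that reveals the source data therefore cannot be sharp for our problem.

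## 5. No Prior on the Target: The Minimax Test Error

Now let $m=1$ and let $\beta$ be deterministic, while the task-relation noise $\eta_1$ remains random. Write $\mathcal E(\widehat\beta;\beta)$ for the test error at $\beta$.

For any $B\succ0$, let $\mathcal E_\star(B)$ be the root of (4.2) for the prior $\mathcal N(0,B)$. The matrix $B$ enters both directly and through $\mathcal E_1$.

**Theorem 5.1.** Let Assumption 1 hold with $m=1$, and fix $K$ and $b>0$. As $d\to\infty$,
$$\inf_{\widehat\beta}\ \sup_{\|\beta\|^2\le b}\mathcal E(\widehat\beta;\beta)=\sup_{B\succ0,\ \operatorname{Tr}B\le b}\mathcal E_\star(B)+o(1). \tag{5.1}$$
The same holds if the infimum is restricted to rules linear in $(y,\widehat\theta_1)$, with coefficients depending on $X$. In the isotropic setting both sides converge to
$$F\Big(b-\frac{\rho b^2}{b+D}\Big).$$

The proof, in Appendix C, follows Pinsker's method of nearly least favorable Gaussian priors [11]. Dicker [12] obtained a result of this kind for ridge regression without transfer. An additional difficulty here is that an unfavorable prior may put much of its energy in a few directions in order to spoil the source model. We handle this by moving that energy into the prior mean.

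## 6. Conclusions

For proportional-regime linear regression with Gaussian features, a pretrained ridge or minimum-norm model acts as a Gaussian observation whose noise level is the model's own test error. This determines the optimal target error, an estimator that attains it, and, for one source, the minimax error.

Several cases remain outside our results. The estimator (4.1) uses the task relations, covariances and source errors, and we have not determined the cost of estimating them. The score identity uses Gaussian source data. We have also excluded unregularized sources near their interpolation threshold, and have not treated the minimax problem with several sources.

## Appendix A. Proofs for Section 3

For $\lambda>0$ write $\kappa=N\lambda$, $t=\widehat\theta=Z^Ta$ and $u=\theta-t$. Since $v=Zt+\kappa a$,
$$\kappa a=Zu+\xi. \tag{A.1}$$

### A.1. Proof of Lemma 3.1

For fixed $Z$, the map $a\mapsto v$ is linear. Its determinant $\det(ZZ^T+\kappa I)$ is a constant multiple of $\det(Z^TZ+\kappa I)$. Hence $(Z,a)$ has density proportional to
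$$\det(Z^TZ+\kappa I)\exp\Big(-\frac12\operatorname{Tr}\{Z\Sigma^{-1}Z^T\}-\frac{\|\kappa a-Zu\|^2}{2\sigma^2}\Big).$$

Fix $a\ne0$. Let the columns of $U\in\mathbb R^{N\times(N-1)}$ be an orthonormal basis of $a^\perp$, and put $W=U^TZ$. The map $Z\mapsto(t,W)$ is a linear bijection, with
$$Z=\frac{at^T}{\|a\|^2}+UW,\qquad Z^TZ=\frac{tt^T}{\|a\|^2}+W^TW .$$
By (A.1), $U^T\xi=-Wu$, while $a^T\xi=\kappa\|a\|^2-t^Tu$ depends only on $(a,t)$. Therefore
$$S=\frac{\xi^Ta}{\sigma^2\|a\|^2}\,t-\frac{W^TWu}{\sigma^2}. \tag{A.2}$$
Moreover, given $(a,t)$, the density $p$ of $W$ is proportional to
$$\det\Big(W^TW+\frac{tt^T}{\|a\|^2}+\kappa I\Big)\exp\Big(-\frac12\operatorname{Tr}\{W\Lambda W^T\}\Big),\qquad\Lambda=\Sigma^{-1}+\frac{uu^T}{\sigma^2}.$$

This is a polynomial times a Gaussian density, so $\sum_i\int\partial_{W_{il}}(W_{ik}\,p)\,dW=0$ for all $k,l$. Since $\nabla\log p=2W(Z^TZ+\kappa I)^{-1}-W\Lambda$, we obtain
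$$\mathbb E[W^TW\mid a,t]\,\Lambda=(N-1)I+2\,\mathbb E[W^TW(Z^TZ+\kappa I)^{-1}\mid a,t].$$
The last matrix inside the expectation equals $Z^TP_a^\perp GZ$. Multiply on the right by $\Sigma u/R$ and use $\Lambda\Sigma u=Ru/\sigma^2$. The left side becomes $\mathbb E[W^TWu/\sigma^2\mid a,t]$. Substituting into (A.2) and averaging over $a$ given $t$ proves (3.1). ∎

### A.2. Proof of Theorem 3.2

We combine Gaussian integration by parts with the Poincaré inequality, a standard method in random matrix theory [13] and in the study of debiasing [14]. Steps 1–5 assume $\lambda>0$. We abbreviate $\mathcal E=\mathcal E_{\rm src}(\theta)$.

In this subsection, $Y=O(r)$ means $(\mathbb E\|Y\|^p)^{1/p}\le C_\theta r$ for every fixed $p$, with constants and the lower bound on $d$ allowed to depend on $p$. Such bounds multiply, by Hölder's inequality. The notation $O_*$ refers to the nuclear norm.

We use two standard facts.

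- **(F1)** If $\Psi$ is a $k\times l$ standard Gaussian matrix with $l-k\ge4$, then for $x\ge1$,
$$\mathbb P\Big\{\|\Psi^+\|\ge\frac{3\sqrt l\,x}{l-k+1}\Big\}\le x^{-(l-k+1)}$$
[15, Proposition 10.4].
- **(F2)** A smooth function $f$ of a standard Gaussian vector satisfies $\mathbb E|f-\mathbb Ef|^p\le C_p\,\mathbb E\|\nabla f\|^p$ for $p\geq1$ [16, Theorem 2.2].

**Step 1: sizes.** Equation (2.1) gives
$$\lambda\le\tau\le\lambda+\frac{\operatorname{Tr}\Sigma}N\le C,\qquad\frac\lambda\tau\ge1-\frac dN,\qquad1+K\tau\ge\frac dN .$$
With the last part of Assumption 1, these imply
$$\tau\ge c\ \text{ if }N\le d,\qquad\lambda\ge c\tau\ \text{ if }N>d. \tag{A.3}$$

Let $s_{\min}$ be the smallest of the $\min(N,d)$ singular values of $Z$, and let $\omega=\kappa+s_{\min}^2$. Then $1/\omega=O(1/N)$. This is immediate if $\lambda\ge1/K$, and follows from (F1) otherwise. Define
$$Q=\frac{I-Z^TGZ}\tau=\frac\kappa\tau(Z^TZ+\kappa I)^{-1},\qquad g=\operatorname{Tr}G,\qquad w=\tau a,\qquad h=Z^TGa .$$

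The singular value decomposition gives $\|GZ\|\le\omega^{-1/2}$ and $\|G^2Z\|\le\omega^{-3/2}$. If $N\le d$, then $\|\tau G\|=\tau/\omega$ and $\|Q\|\le1/\tau$. If $N>d$, then $\|\tau G\|=\tau/\kappa$ and $\|Q\|\le N/\omega$. Since $Z$, $v$ and $\xi$ are $O(\sqrt N)$, (A.3) yields
$$Q,\,t,\,u=O(1),\qquad GZ,\,w=O(N^{-1/2}),\qquad\tau G,\,h=O(N^{-1}),\qquad G^2Z=O(N^{-3/2}). \tag{A.4}$$

**Step 2: concentration.** The derivatives in a direction $(\dot Z,\dot\xi)$ are
$$\begin{aligned}
\dot a&=G(\dot Zu+\dot\xi)-GZ\dot Z^Ta, &\qquad \dot t&=Q\dot Z^Tw+Z^TG(\dot Zu+\dot\xi),\\
\dot g&=-2\operatorname{Tr}\{G^2Z\dot Z^T\}, & \dot Q&=-Q\dot Z^TGZ-Z^TG\dot ZQ .
\end{aligned} \tag{A.5}$$
By (A.4), the Jacobian of $t$ has operator norm $O(N^{-1/2})$ and that of $w$ has operator norm $O(N^{-1})$. Also $\|\nabla g\|\le2\sqrt N\|G^2Z\|$. For deterministic $T$ with $\|T\|\le1$, we have $\|\nabla\operatorname{Tr}\{TQ\}\|\le2\sqrt d\,\|Q\|\|GZ\|$.

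Put $\bar g=\mathbb Eg$, $\bar Q=\mathbb EQ$ and $V=\mathbb E\|w\|^2$, and note that $\mathbb E\,\xi^Tw=\sigma^2\tau\bar g$. Then (F2) gives
$$R-\mathcal E,\quad N(\|w\|^2-V),\quad\xi^Tw-\sigma^2\tau\bar g\ =\ O(N^{-1/2}), \tag{A.6}$$
$$g-\bar g=O(N^{-1}),\qquad\operatorname{Tr}\{T(Q-\bar Q)\}=O(1). \tag{A.7}$$

**Step 3: the mean resolvent.** Gaussian integration by parts reads $\mathbb E[Z_{ik}f]=\sum_l\Sigma_{kl}\mathbb E[\partial_{il}f]$, where $\partial_{il}=\partial/\partial Z_{il}$. Because $\kappa>0$, our functions and their derivatives are smooth and grow polynomially. By (A.5),
$$\sum_i\partial_{il}a_i=gu_l-h_l,\qquad\sum_ia_i\partial_{il}t_k=(a^Tw)Q_{lk}+u_lh_k .$$
Apply the formula to $t=Z^Ta$ and to $tt^T=Z^Ta\,t^T$. With $\zeta=t-\Sigma(gu-h)$, we get
$$\mathbb E\zeta=0,\qquad\mathbb E[\tau\zeta t^T]=\Sigma\,\mathbb E\big[\|w\|^2Q+\tau uh^T\big]. \tag{A.8}$$

Since $\mathbb Eu=\tau\bar Q\theta$, the first identity, (A.4) and (A.7) give $\theta-(I+\bar g\Sigma)\tau\bar Q\theta=O(1/N)$. Neither $\bar g$ nor $\bar Q$ depends on $\theta$. Taking the supremum over unit vectors $\theta$,
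$$(I+\bar g\Sigma)\,\tau\bar Q=I+O(1/N). \tag{A.9}$$

Let $\phi(x)=\lambda x+N^{-1}\operatorname{Tr}\{x\Sigma(I+x\Sigma)^{-1}\}$. The identity $\operatorname{Tr}\{I-\tau Q\}=N-\kappa g$ and (A.9) give $\phi(\bar g)=1+O(1/N)$. By (2.1), $\phi(1/\tau)=1$. Both arguments lie in $[0,C/\tau]$, and on this interval
$$\phi'(x)=\lambda+N^{-1}\operatorname{Tr}\{\Sigma(I+x\Sigma)^{-2}\}\ge c\tau .$$
Here we use (A.3), with the first summand if $N>d$ and the second if $N\le d$. Consequently,
$$\tau\bar g=1+O(1/N),\qquad(\Sigma+\tau I)\bar Q=I+O(1/N). \tag{A.10}$$

For later use, note that when $\lambda=1$ the proof of (A.10) needs no lower bound on the eigenvalues of $\Sigma$. In that case $\tau\ge1$, $\omega\ge N$ and $\phi'\ge1$ directly.

**Step 4: moments.** By the definition of $\Delta$,
$$\Sigma\Delta=\tau t-\Sigma u,\qquad u=(\Sigma+\tau I)^{-1}(\tau\theta-\Sigma\Delta). \tag{A.11}$$
From (A.7) and (A.10), $\tau g=1+O(1/N)$. Hence $\tau\zeta=\Sigma\Delta+O(1/N)$, and (A.8) gives $\mathbb E\Delta=O(1/N)$.

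By (A.6), (A.7) and the duality of the operator and nuclear norms, $\mathbb E[\|w\|^2Q]=V\bar Q+O_*(N^{-3/2})$. Since $\|xz^T\|_*=\|x\|\|z\|$, the second identity in (A.8) gives
$$\mathbb E[\Delta t^T]=V\bar Q+O_*(1/N).$$
Multiply on the right by $(\Sigma+\tau I)\Sigma^{-1}$ and subtract $(\mathbb E\Delta)\theta^T$. Using the transpose of (A.10) and $V=O(1/N)$, we find
$$\mathbb E\Delta\Delta^T=V\Sigma^{-1}+O_*(1/N). \tag{A.12}$$

To identify $V$, take the inner product of (A.1) with $w$ and use (A.11):
$$\frac\kappa\tau\|w\|^2=\tau t^Tu+\xi^Tw=\|u\|_\Sigma^2+\Delta^T\Sigma u+\xi^Tw .$$
By (A.11) and (A.12),
$$\mathbb E[\Delta^T\Sigma u]=-V\operatorname{Tr}\{\Sigma(\Sigma+\tau I)^{-1}\}+O(1/N).$$
Also $\mathbb E\,\xi^Tw=\sigma^2+O(1/N)$. Taking expectations and using (2.1) gives
$$NV=\mathcal E+O(1/N). \tag{A.13}$$
This proves (3.2).

**Step 5: the score.** We have $Z^TP_a^\perp GZ=O(1)$ and $R,\mathcal E\ge\sigma^2$. By (A.6), the second summand inside (3.1) is therefore
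$$-\frac N{\mathcal E}\Sigma u+O(\sqrt N).$$

The first summand is $qt$, where $q=\xi^Ta/(\sigma^2\|a\|^2)$. Since $t=Z^Ta$, we have $\|qt\|\le\|\xi\|\|Z\|/\sigma^2=O(N)$. Furthermore,
$$qN\|w\|^2=\frac{N\tau\,\xi^Tw}{\sigma^2}=N\tau+O(\sqrt N).$$
Hence, by (A.6) and (A.13),
$$\mathcal E\,qt=qN\|w\|^2\,t+(\mathcal E-N\|w\|^2)\,qt=N\tau t+O(\sqrt N).$$
By (A.11), the two summands add up to $(N/\mathcal E)\Sigma\Delta+O(\sqrt N)$. The main term is a function of $\widehat\theta$, so conditional Jensen's inequality proves (3.3).

**Step 6: the case $\lambda=0$.** Here $|1-d/N|\ge1/K$, so the bounds above hold uniformly as $\lambda\downarrow0$. Since $\|\widehat\theta_\lambda\|\le\|v\|/s_{\min}$, dominated convergence shows that $\widehat\theta_\lambda$ and $\Delta_\lambda$ converge in $L^2$ to their values at $\lambda=0$. Thus (3.2) passes to the limit.

For bounded continuous $\varphi:\mathbb R^d\to\mathbb R^d$, (3.3) gives
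$$\mathbb E\Big\langle S-\frac N{\mathcal E_\lambda}\Sigma\Delta_\lambda,\ \varphi(\widehat\theta_\lambda)\Big\rangle\le\big(C_\theta\,d\ \mathbb E\|\varphi(\widehat\theta_\lambda)\|^2\big)^{1/2}.$$
This also passes to the limit. Such functions are dense in $L^2$ of the law of $\widehat\theta_0$, so (3.3) holds at $\lambda=0$. ∎

### A.3. The Test Error of the Source Task

Substituting (A.11) and (3.2) into $\mathcal E=\sigma^2+\mathbb E\|u\|_\Sigma^2$ gives
$$\mathcal E=\sigma^2+\tau^2\theta^T\Sigma(\Sigma+\tau I)^{-2}\theta+\frac{\mathcal E}N\operatorname{Tr}\{\Sigma^2(\Sigma+\tau I)^{-2}\}+O(C_\theta/d).$$
The coefficient of $\mathcal E$ on the right is at most $\min\{d/N,\,K/(K+\tau)\}\le1-c$. This proves (3.4).

We also need an exact representation. Let $\Pi=(Z^TZ+N\lambda I)^+Z^TZ$, so that $0\preceq\Pi\preceq I$. The bias–variance decomposition gives
$$\mathcal E_{\rm src}(\theta)=c_0+\theta^TT_0\theta,\qquad T_0=\mathbb E[(I-\Pi)\Sigma(I-\Pi)], \tag{A.14}$$
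where $0\preceq T_0\preceq KI$ and $\sigma^2\le c_0\le C$.

## Appendix B. Proofs for Section 4

Put $A=P+X^TX/\sigma_\epsilon^2$. The solution of (4.1) satisfies
$$A\widehat\beta_\star=B^{-1}\mu+\frac{X^Ty}{\sigma_\epsilon^2}+\sum_jH_j^T\Omega_j\widetilde\theta_j. \tag{B.1}$$

### B.1. The Test Error of the Proposed Estimator

We work under a condition weaker than Assumption 2, which will be needed in Appendix C.

**Lemma B.1.** Let Assumption 1 hold and let $\beta\sim\mathcal N(\mu,B)$ with $B\succ0$. Suppose $\|\mu\|^2+\operatorname{Tr}B\le K'$ and $P\succeq(d/K')I$. Then $|\mathcal E(\widehat\beta_\star)-\mathcal E_\star|\le C/d$, where $C$ depends only on $K$ and $K'$.

*Proof.* Each fixed moment of $\|\theta_j\|$ is bounded. By (A.14), $c\le\mathcal E_j\le C$, so
$$\|J_j^{-1}\|\le C/d,\qquad\|\Omega_j\|\le\|J_j\|\le Cd,\qquad\|A^{-1}\|\le C/d. \tag{B.2}$$
Thus $L_j=A^{-1}H_j^T\Omega_j$ has bounded norm. By (B.1),
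$$\widehat\beta_\star-\beta=A^{-1}\chi+\sum_jL_j\Delta_j,\qquad\chi=-B^{-1}(\beta-\mu)+\frac{X^T\epsilon}{\sigma_\epsilon^2}+\sum_jH_j^T\Omega_j\eta_j .$$

Condition on $X$. Since $\Gamma_j=\Omega_j^{-1}-J_j^{-1}$, the second moment matrix of $A^{-1}\chi$ is
$$A^{-1}-\sum_jL_jJ_j^{-1}L_j^T,$$
and its trace is bounded. Given $X,\epsilon,\beta$ and all $\eta_j$, the vectors $\Delta_j$ are independent, with means of norm at most $C_{\theta_j}/d$. All cross terms in the squared error therefore have expectation $O(1/d)$. Averaging (3.2) over $\theta_j$ gives $\|\mathbb E\Delta_j\Delta_j^T-J_j^{-1}\|_*\le C/d$. Adding the terms,
$$\mathcal E(\widehat\beta_\star)=\sigma_\epsilon^2+\mathbb E\operatorname{Tr}\{\Sigma_xA^{-1}\}+O(1/d). \tag{B.3}$$

Apply (A.10) with $N=n$ and $\lambda=1$ to the design $\sqrt n\,XP^{-1/2}/\sigma_\epsilon$. Its row covariance $\Sigma'=nP^{-1/2}\Sigma_xP^{-1/2}/\sigma_\epsilon^2$ has bounded norm, and for this design $\tau Q=P^{1/2}A^{-1}P^{1/2}$. Hence
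$$\mathbb E\operatorname{Tr}\{\Sigma_xA^{-1}\}=\frac{\sigma_\epsilon^2\tau}n\operatorname{Tr}\{\Sigma'(\Sigma'+\tau I)^{-1}\}+O(1/d).$$
By (2.1), the main term is $\sigma_\epsilon^2(\tau-1)$. It is also the trace in (4.2) evaluated at $e=\sigma_\epsilon^2\tau$. Thus $\sigma_\epsilon^2\tau=\mathcal E_\star$, and (B.3) proves the lemma. ∎

### B.2. Proof of Theorem 4.1

Assumption 2 implies the hypotheses of Lemma B.1, because $P\succeq B^{-1}\succeq(d/K)I$. In particular, (B.2) holds. Write $\eta_j=\Gamma_j^{1/2}\eta_j^0$ with $\eta_j^0$ standard Gaussian, and let $S_j=Z_j^T\xi_j/\sigma_j^2$.

Given $(X,y)$ and *all source datasets*, the posterior of $(\beta,\eta_1^0,\dots,\eta_m^0)$ is a nondegenerate Gaussian. The gradient of its log density has conditional mean zero. Since $\mathcal G$ is a function of these data, the gradient also has mean zero given $\mathcal G$. Writing a bar for $\mathbb E[\,\cdot\mid\mathcal G]$, we obtain
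$$B^{-1}(\bar\beta-\mu)=\frac{X^T(y-X\bar\beta)}{\sigma_\epsilon^2}+\sum_jH_j^T\bar S_j,\qquad\bar\eta_j=\Gamma_j\bar S_j. \tag{B.4}$$

Define
$$r_j=\mathbb E[S_j\mid\theta_j,\widehat\theta_j]-J_j\Delta_j .$$
The Gaussian vector $\theta_j$ has bounded mean and covariance at most $(C/d)I$. By (A.14) and (F2), $\mathcal E_{{\rm src},j}(\theta_j)-\mathcal E_j$ has $L^4$ norm at most $Cd^{-1/2}$. By (3.2) and (A.14), $\mathbb E[\|\Delta_j\|^2\mid\theta_j]\le C_{\theta_j}$. Replacing $\mathcal E_{{\rm src},j}(\theta_j)$ by $\mathcal E_j$ in (3.3) therefore adds an error of mean square at most $Cd$. Hence
$$\mathbb E\|r_j\|^2\le Cd. \tag{B.5}$$

The pair $(Z_j,\xi_j)$ is independent of all the other underlying variables, so
$$\mathbb E[S_j\mid\mathcal G,\beta,\eta_1,\dots,\eta_m]=\mathbb E[S_j\mid\theta_j,\widehat\theta_j].$$
The tower property gives $\bar S_j=J_j(\widetilde\theta_j-H_j\bar\beta-\bar\eta_j)+\bar r_j$. Substituting $\bar\eta_j=\Gamma_j\bar S_j$ and solving,
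$$\bar S_j=\Omega_j\big(\widetilde\theta_j-H_j\bar\beta+J_j^{-1}\bar r_j\big).$$
Insert this into (B.4) and subtract (B.1):
$$\bar\beta-\widehat\beta_\star=A^{-1}\sum_jH_j^T\Omega_jJ_j^{-1}\bar r_j .$$
By (B.2), each matrix multiplying $\bar r_j$ has norm at most $C/d$. Together with (B.5) and Jensen's inequality, this proves (4.4).

Finally, every estimator satisfies
$$\mathcal E(\widehat\beta)=\mathcal E(\bar\beta)+\mathbb E\|\widehat\beta-\bar\beta\|_{\Sigma_x}^2 .$$
Thus the infimum equals $\mathcal E(\bar\beta)$, which is within $C/d$ of $\mathcal E(\widehat\beta_\star)$ by (4.4). Lemma B.1 now gives (4.5). ∎

### B.3. Proof of Corollary 4.3

In the isotropic setting, $1/(1+\tau_j)\to\rho$. By (3.4),
$$\mathcal E_j\to\begin{cases}\sigma_\xi^2/(1-\gamma_{\rm src}),&\gamma_{\rm src}<1,\\[2pt] \sigma_\xi^2/(1-\rho)+(1-\rho)(b+\sigma_\eta^2),&\gamma_{\rm src}>1.\end{cases}$$
In both cases $\sigma_\eta^2+d\mathcal E_j/N_j\to\nu$. Hence $P/d$ is a multiple of $I$ whose coefficient tends to $1/b_\star$. Theorem 4.1 gives the last row of the table.

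Each of the other penalties is, up to scale and an additive constant, of the form $\|\beta'-z\|^2$, with $z-\beta$ independent of $(X,\epsilon)$. With coefficient $\alpha>0$, the estimation error is
$$(X^TX+\alpha I)^{-1}\big(X^T\epsilon+\alpha(z-\beta)\big).$$
By rotation invariance, $\mathbb E(X^TX+\alpha I)^{-2}$ is a multiple of $I$. The test error therefore equals that of ridge regression under the prior $\mathcal N(0,xI/d)$, where $x=\mathbb E\|z-\beta\|^2$. Optimally tuned ridge regression is the posterior mean for that prior. By Theorem 4.1 with no sources, its error tends to $F(\lim x)$.

The three centers are $0$, $H_1^T\widehat\theta_1$ and $(m\rho)^{-1}\sum_jH_j^T\widehat\theta_j$. By (3.2), the corresponding limits of $x$ are
$$b,\qquad\rho^2\nu+(1-\rho)^2b=b_{\rm TL},\qquad\nu/m .$$
For $m=1$ we have $b_\star=b-b^2/(b+\nu)$ and $b+\nu=(b+D)/\rho$, which give (4.6). Finally, $b_\star<\min\{b,\nu/m\}$ for $m\ge1$, and $b_\star$ decreases with $m$. ∎

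## Appendix C. Proofs for Section 5

### C.1. Stability of the Fixed Point

For arbitrary $P\succ0$ and $n>0$, let $\Phi(P,n)$ denote the root of (4.2).

**Lemma C.1.** Let Assumption 1 hold and let $0<\delta\le1/2$. Suppose that $P,P'\succ0$, $\operatorname{Tr}\{P'^{-1}\}\le b$ and $n'\ge(1-\delta)n$. Suppose also that $P'+\Xi\succeq(1-\delta)P$ for some $\Xi\succeq0$ of rank at most $\delta d$. Then
$$\Phi(P',n')\le\Phi(P,n)+C\delta,$$
where $C$ depends only on $K$ and $b$.

*Proof.* Let $\psi$ and $\psi_1$ be the functions (4.3) for $(P,n)$ and $(P',n')$. The matrix $\Sigma_x^{1/2}(eP'+n'\Sigma_x)^{-1}\Sigma_x^{1/2}$ lies between $0$ and $I/n'$. Replacing $P'$ by $P'+\Xi$ decreases it by a positive semidefinite matrix of rank at most $\delta d$. Hence, for every $e>0$,
$$\operatorname{Tr}\{\Sigma_x(eP'+n'\Sigma_x)^{-1}\}\le\frac{\operatorname{Tr}\{\Sigma_x(eP+n\Sigma_x)^{-1}\}}{1-\delta}+\frac{\delta d}{n'} .$$
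The trace on the right is at most $d/n$, so $\psi_1\le\psi+C\delta$.

Let $e$ and $e_1$ be the two roots, and suppose $e_1>e$. The trace in (4.3) is decreasing in its argument, so
$$1=\psi_1(e_1)\le\psi(e_1)+C\delta\le1-\sigma_\epsilon^2\Big(\frac1e-\frac1{e_1}\Big)+C\delta .$$
Thus $e_1-e\le C\delta e_1^2/\sigma_\epsilon^2$. By (4.2), $e_1\le\sigma_\epsilon^2+Kb$. ∎

### C.2. Proof of Theorem 5.1

Let $\mathcal V$ be the supremum in (5.1), and let $P_B$ be the matrix $P$ for the prior $\mathcal N(0,B)$. Fix $\delta\in(0,1/4)$. Below, $C$ depends only on $K$ and $b$. The $o(1)$ terms may also depend on $\delta$, but are uniform in $B$.

**Lower bound.** Let $B\succ0$ with $\operatorname{Tr}B\le b$. Form $B_1$ by capping the eigenvalues of $B$ at $b/(\delta d)$. At most $\delta d$ eigenvalues change, so $\Xi=B_1^{-1}-B^{-1}\succeq0$ has rank at most $\delta d$.

By (A.14), under any prior the source error is $c_1+\operatorname{Tr}\{T\,\mathbb E\beta\beta^T\}$, where $c_1>0$ and $T=H_1^TT_0H_1\succeq0$ do not depend on the prior. Choose $\mu$ in the top eigenspace of $T$ with $\|\mu\|^2=\operatorname{Tr}\{B-B_1\}$, and set
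$$\pi=\mathcal N\big(\sqrt{1-\delta}\,\mu,\ (1-\delta)B_1\big).$$

Since $\mu^TT\mu\ge\operatorname{Tr}\{T(B-B_1)\}$, the source error under $\pi$ is at least $1-\delta$ times that under $\mathcal N(0,B)$. Consequently, the matrix $P_\pi$ of this prior satisfies $(1-\delta)P_\pi\preceq P_B+\Xi$. Also $\operatorname{Tr}\{P_B^{-1}\}\le\operatorname{Tr}B\le b$. Lemma C.1 gives
$$\Phi(P_\pi,n)\ge\mathcal E_\star(B)-C\delta .$$
The prior $\pi$ satisfies Assumption 2 with a constant depending only on $b$ and $\delta$. By Theorem 4.1, every estimator has error at least $\mathcal E_\star(B)-C\delta-o(1)$ under $\pi$.

Under $\pi$, $\mathbb E\|\beta\|^2\le(1-\delta)b$ and $\operatorname{Var}(\|\beta\|^2)\le4b^2/(\delta d)$. Chebyshev's inequality gives $\pi\{\|\beta\|^2>b\}=o(1)$.

Now take any estimator and project it onto the ball $\{\|\beta\|^2\le b\}$ in the $\Sigma_x$ norm. This does not increase its error at any point of the ball. The projected estimator is bounded, so by Cauchy–Schwarz the complement of the ball contributes $o(1)$ to its error under $\pi$. The worst-case error of the original estimator is therefore at least $\mathcal E_\star(B)-C\delta-o(1)$. Taking the supremum over $B$ gives the lower bound $\mathcal V-C\delta-o(1)$.

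**Upper bound.** Take the prior $\mathcal N(0,B)$ with $B\succ0$ and $\operatorname{Tr}B\le b$. Set aside $\lceil\delta n\rceil$ target samples and fit a ridge model with $\lambda=1$ to them. This model is a second source, with $H_2=I$, $\Gamma_2=0$ and $\Sigma_2=\Sigma_x$.

The resulting problem satisfies Assumption 1 with a constant depending on $K$ and $\delta$. It has $n'\ge(1-2\delta)n$ target samples for large $d$. By (A.14), its matrix $P'$ satisfies
$$P'=P_B+J_2\succeq c_\delta\,d\,I$$
uniformly in $B$. Lemma B.1, followed by Lemma C.1 with $\Xi=0$ and $2\delta$ in place of $\delta$, shows that its estimator (4.1) has error at most
$$\mathcal V+C\delta+o(1). \tag{C.1}$$
This estimator belongs to the vector space $\mathcal L$ of rules $L_0(X)y+L_1(X)\widehat\theta_1$ that have finite error at every $\beta$.

For a rule in $\mathcal L$, the error at $\beta$ is an affine function of $\beta\beta^T$, because $\epsilon$, $\xi_1$ and $\eta_1$ are centered and independent of the designs. Write it as $\ell(\widehat\beta,\beta\beta^T)$. The function $\ell$ is convex in its first argument. It is affine and continuous in its second argument on the compact convex set
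$$\mathcal K=\{M\succeq0:\operatorname{Tr}M\le b\}.$$
Under these conditions, Fan's minimax theorem [17] gives
$$\inf_{\widehat\beta\in\mathcal L}\max_{M\in\mathcal K}\ell(\widehat\beta,M)=\max_{M\in\mathcal K}\inf_{\widehat\beta\in\mathcal L}\ell(\widehat\beta,M).$$

For positive definite $M$, the inner infimum on the right is at most (C.1). That infimum is concave and nonnegative in $M$. Applying the bound to $(1-s)M+s(b/d)I$ and letting $s\downarrow0$ extends it to all of $\mathcal K$. Since $\beta\beta^T\in\mathcal K$ throughout the ball, the minimax error over $\mathcal L$ is at most (C.1).

Letting $d\to\infty$ and then $\delta\downarrow0$ proves (5.1), both for all estimators and for linear rules.

**The isotropic setting.** By rotation invariance, $T$ is a multiple of $I$. So $\mathcal E_1$ is a nondecreasing function of $\operatorname{Tr}B$ alone, and replacing it by its value at $\operatorname{Tr}B=b$ can only increase $\psi$. After this replacement, the trace in (4.3) has the form
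$$\sum_{i=1}^d\frac{b_i}{e+c'b_i},$$
where the $b_i$ are the eigenvalues of $B$ and $c'>0$ does not depend on $B$. Each summand is concave and increasing in $b_i$. Hence $B=(b/d)I$ maximizes $\psi$ pointwise, and therefore maximizes its root. Corollary 4.3 identifies the limit. ∎
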